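# Recovering a Typical Set from an Ensemble of Spurious Optima

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood training often stops at a poor local optimum, and a typicality test built on such a model accepts far too much. Laine and Tomlin proposed to train several times and intersect the typical sets. We ask whether this intersection can be as small as the true typical set when every run fails. We answer the question for high-dimensional Gaussian mixtures of the kind used in their case study. The answer depends on the number $n$ of points tested together, and it is not monotone in $n$. For single points, recovery is impossible: one anomalous distribution, which the true model detects, defeats all ensembles of spurious optima at once. For short batches, in some cases of just two points, a suitable ensemble attains the true volume exponent exactly. For long batches, exact recovery is impossible again, and the smallest attainable error in the exponent has order $n^{-1/2}$. This error can tend to zero only if the members repeat one another's mistakes.

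## 1 Introduction

A deployed model needs some way to recognize inputs unlike its training data. One approach is to fit a density and accept a batch of inputs when its average negative log-likelihood is close to the entropy of the fit (Nalisnick et al., 2019). The test inherits the defects of the fit. If training has spread one component over several clusters, the empty space between those clusters is accepted too.

Laine & Tomlin (2020) observed this on a mixture of 20 Gaussians in 100 dimensions. All five of their training runs ended at poor local optima. Yet the model samples that were typical for all five runs were nearly all typical for the true distribution. They called the intersection of the five typical sets the *multi-typical set*, and attributed its success to the differences between the models.

This suggests that enough wrong models might substitute for a right one. To find out, we give the method every advantage. The ensemble may contain any number of spurious local optima, and its members and tolerances may be chosen with knowledge of the truth. How small can the multi-typical set be while it still accepts the data? For a mixture with $M$ modes, our results are the following:

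- For single points, the multi-typical set is always exponentially larger than the true typical set. All spurious optima share a blind spot, and sampling from the members does not reveal it.
- For batch sizes between a constant and about $\sqrt M$, an ensemble of $M/2+1$ spurious optima removes the exponential gap entirely.
- For long batches the gap returns. Its optimal exponent has order $n^{-1/2}$, and an ensemble whose size does not depend on $M$ attains this rate. When the true variances are equal, three members suffice and two do not.
- If every member makes a mistake that no other member makes, the exponent does not tend to zero as the batch grows.

## 2 Preliminaries

Let $q$ be a density on $\mathbb R^d$ with differential entropy $h(q)$. The *score* of a batch $x^n=(x_1,\dots,x_n)$ and the typical set are

$$S_q(x^n)=-\frac1n\sum_{l=1}^n\log q(x_l),\qquad T^{(n)}_\epsilon(q)=\{x^n:|S_q(x^n)-h(q)|<\epsilon\}.$$

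An *ensemble* is a finite set of densities $q$, each with its own tolerance $\epsilon_q$. Its multi-typical set is

$$A=\bigcap_q T^{(n)}_{\epsilon_q}(q).$$

### 2.1 Measuring an Acceptance Region

Let $p$ be the true density. We compare acceptance regions by their *excess*,

$$\operatorname{ex}(A)=\frac{\log\operatorname{Vol}(A)-n\,h(p)}{nd}.$$

For the mixtures below, any region whose $p^n$-probability stays away from zero has excess at least $-o(1)$ as $d\to\infty$, by inequality (7) in the appendix. The true typical set, with a suitable tolerance $o(d)$, has probability tending to one and excess tending to zero.

We therefore say that $A$ *recovers* the typical set if it accepts the data with the required probability and $\operatorname{ex}(A)\to0$. A positive excess means that $A$ is exponentially larger than necessary.

### 2.2 Learned Densities as Local Optima

A *learned model* is a mixture $q=\sum_a w_a\hat g_a$ of Gaussians with diagonal covariances that has two properties:

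- Its weights, means and variances locally maximize $\mathbb E_p\log q$ among mixtures with the same number of components.
- Every weight is at least $w_0$, an arbitrary fixed constant in $(0,1/(2M)]$.

The number of components is not prescribed. The second property expresses the convention that unused components have been discarded.

## 3 Case Study in High Dimension

Fix $M\ge2$, $\tau>0$, and a probability law $\nu$ on an interval $[v_-,v_+]\subset(0,\infty)$. Draw $\mu_{ij}\sim N(0,\tau^2)$ and $v_{ij}\sim\nu$ independently for $i\le M$ and $j\ge1$. In dimension $d$, set

$$p=\frac1M\sum_{i=1}^Mp_i,\qquad p_i=\bigotimes_{j\le d}N(\mu_{ij},v_{ij}).$$

This is the construction of Laine & Tomlin (2020), with Gaussian means in place of means uniform in a ball, and with a general law for the variances.

All statements hold for almost every draw, as $d\to\infty$ with $M$ and $n$ fixed. Ensembles may vary with $d$, and all estimates are uniform over them. Positive constants $c,C$ may depend on $M,\tau,\nu,w_0$, but not on $n$ or $d$.

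A *block* is a nonempty set $B$ of modes, and it is *merged* if $|B|\ge2$. Let $g_B$ be the diagonal Gaussian with means and variances

$$\mu_{Bj}=\frac1{|B|}\sum_{i\in B}\mu_{ij},\qquad v_{Bj}=\frac1{|B|}\sum_{i\in B}\big(v_{ij}+(\mu_{ij}-\mu_{Bj})^2\big).$$

For $|B|=b$, its entropy per coordinate tends to $h_b=\frac12\mathbb E\log(2\pi e\,v_{B1})$. Put $v_\infty=\tau^2+\mathbb Ev_{11}$ and $h_\infty=\frac12\log(2\pi e\,v_\infty)$. Concavity of the logarithm gives

$$h_1<h_b<h_\infty\qquad(b\ge2).\tag{1}$$

For a partition $\Pi$ of the modes, let $\Pi(i)$ be the block containing $i$, and write

$$g_\Pi=\sum_{B\in\Pi}\frac{|B|}Mg_B,\qquad \bar h_\Pi=\frac1M\sum_ih_{|\Pi(i)|}.$$

To make claims about every ensemble, we need a description of every learned model. The *distance* between two diagonal Gaussians will mean the Euclidean distance between their vectors of means and variances. The notation $\tilde O$ hides powers of $\log d$.

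**Proposition 1.** *For large $d$, every learned model $q$ has a partition $\Pi_q$ and a map $a\mapsto B(a)$ from its components onto the blocks of $\Pi_q$, with the following properties.*

1. *The distance from $\hat g_a$ to $g_{B(a)}$ is $\tilde O(1)$.*
2. *Each merged block has exactly one component. A component that is alone on its block is within $d^{-2}$ of $g_{B(a)}$.*
3. *$h(q)=d(\bar h_{\Pi_q}+o(1))$ and $D_{\rm KL}(p\Vert q)=d(\bar h_{\Pi_q}-h_1+o(1))$. With probability tending to one, a sample from $p_i$ has score $d(h_{|\Pi_q(i)|}+o(1))$.*

*Conversely, every partition arises from a learned model with one component per block.*

We call $q$ *spurious* if $\Pi_q$ has a merged block. Equivalently, its divergence from the truth has order $d$ rather than $o(d)$. A *spurious ensemble* consists of spurious learned models. A model *isolates* mode $i$ if $\{i\}\in\Pi_q$.

## 4 Typical Sets of Ensembles of Spurious Optima

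We begin with single points, the case tested by Laine & Tomlin (2020). All proofs are in the appendix.

**Theorem 1.** *Let $n=1$ and $\eta>0$. There are $c_\eta>0$ and, for large $d$, a diagonal Gaussian mixture $r$ with the same weights and means as $p$, such that:*

1. *$r(A)\ge p(A)-\eta$ for every spurious ensemble and every choice of tolerances;*
2. *$h(r)\ge h(p)+c_\eta d$ and $r\big(T^{(1)}_{c_\eta d}(p)\big)\to0$;*
3. *the total variation distance from $r$ to every learned model tends to one.*

*Moreover, every spurious ensemble with $p(A)\ge1/2$ has $\operatorname{ex}(A)\ge c$.*

One non-spurious model recovers the typical set on its own, by Proposition 1. So for single points, an ensemble can be tuned to recover the typical set if and only if one of its training runs has already succeeded. Part 3 explains why a check by rejection sampling can miss the failure: no member generates the anomalies in question.

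The anomaly redistributes noise among the coordinates of each mode. It does so in a way that raises the entropy but leaves the expected score under every merged block containing that mode unchanged. Only the members that isolate the mode can notice. For them, the mode's score lies below the model's entropy, so a small increase makes the point *more* typical.

The constant in Theorem 1 may be small. When the members have large blocks, the failure is much more severe.

**Theorem 2.** *Let $n=1$ and $0<\alpha<1$, and let $s$ satisfy $h_1<\frac12\log(2\pi es)<h_\infty$. There is $b=b(s,\tau,\nu)$ with the following property. Suppose that $p(A)\ge1-\alpha$, and that every member is a learned model that isolates more than $\alpha M$ modes and puts more than $\alpha M$ modes in blocks of size at least $b$. Then $A$ accepts white noise $N(0,sI)$ with probability tending to one, and*

$$\operatorname{ex}(A)\ge\tfrac12\log(2\pi es)-h_1-o(1).$$

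As $s\uparrow v_\infty$, this bound approaches $h_\infty-h_1$. For large $M$, that is the excess obtained by fitting one Gaussian to all the data.

The positive results involve an integer $\kappa=\kappa(\tau,\nu)\ge1$, supplied by Lemma 3, which does not depend on $M$. We have $\kappa=1$ for every $\tau$ if the true variances are all equal, and for every $\nu$ if $\tau$ is large enough.

**Theorem 3.** *Let $M$ be even and $\kappa<n\le M/4$. There is a spurious ensemble with $M/2+1$ members such that*

$$p^n(A)\ge1-\frac{n(n-1)}M-o(1)\qquad\text{and}\qquad\operatorname{ex}(A)\to0.$$

When $\kappa=1$ and $M\ge8$ is even, two test points therefore suffice, at false alarm rate $2/M$.

The construction groups the modes into pairs. One member merges every pair, and each of the others merges a single pair. Each single-pair member is given just enough tolerance for one sample from its merged pair. That sample uses up the tolerance, so the rest of the batch is tested with no slack.

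This design needs the samples to fall in different pairs, and no design can replace it for long batches. Say that the errors of an ensemble *cancel* if there are real numbers $\lambda_q$ with

$$\sum_q\lambda_q=1,\qquad\sum_{q:\,B\in\Pi_q}\lambda_q=0\quad\text{for every merged block }B.$$

**Theorem 4.** *There are constants $c,C,n_0$ for which the following hold.*

1. *If $n\ge n_0$, every spurious ensemble with $p^n(A)\ge1/2$ has $\operatorname{ex}(A)\ge c/\sqrt n$.*
2. *If in addition its errors do not cancel, then $\operatorname{ex}(A)\ge c$.*
3. *If $M\ge4\kappa$, there are $3\kappa$ spurious learned models such that, for every $n$ and $\alpha\in(0,1)$, a common tolerance gives $p^n(A)\ge1-\alpha$ and $\operatorname{ex}(A)\le C/\sqrt{\alpha n}$.*

A member with a merged block that no other member has must receive $\lambda_q=0$. Hence the errors cannot cancel if every member has such a block.

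The errors of two spurious models cannot cancel either. If their partitions agree, a merged block forces $\sum_q\lambda_q=0$. If they differ, one has a merged block that the other lacks, and both coefficients vanish in turn. So when $\kappa=1$ and $M\ge4$, exactly three members are needed for the excess to vanish as $n$ grows. One such ensemble merges $\{1,2\}$ in its first member, $\{3,4\}$ in its second, and both pairs in its third.

## 5 Related Work

The closest work is Laine & Tomlin (2020), who build on the test of Nalisnick et al. (2019). They give sufficient conditions for the multi-typical set to meet the true typical set, and for two typical sets to overlap little. Neither condition compares the volume of the intersection with the true volume, which is the quantity studied here.

Zhang et al. (2021) show that any nondegenerate test statistic is powerless against some alternatives, even when it is computed from the true density. Le Lan & Dinh (2020) give a different obstruction for perfect models, based on reparameterization. The anomaly in Theorem 1 differs from these in that the true model detects it. It also belongs to the model family and defeats all spurious ensembles simultaneously.

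Choi et al. (2018) use the variance of the members' log-likelihoods as evidence of an anomaly. On a mode that some members isolate and others merge, our anomaly moves the low scores toward the high ones, so it lowers this variance. Abe et al. (2023) find empirically that encouraging diversity can harm ensembles of classifiers. Theorem 4 gives a separate, algebraic reason why shared errors can be useful.

Jin et al. (2016) proved that population mixture likelihoods have bad local maxima. Qian et al. (2020) and Chen et al. (2020) describe local optima for $k$-means and for mixtures with fixed weights and covariances. Proposition 1 adapts their picture to learned weights and variances, and borrows the use of second-order conditions to limit how components share a mode. Its converse resembles the observation of Silva-Sánchez & Lederman (2025) that almost every partition of a noisy high-dimensional sample is a fixed point of $k$-means.

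Our volume upper bounds use the standard maximum entropy device of exponentiating a linear combination of constraints (Cover & Thomas, 2006). The resulting function is a product of experts (Hinton, 2002) in which some exponents are negative.

## 6 Conclusion

Wrong models can together determine the right typical set, but whether intersection extracts it depends on the batch size. It never does for single points, it can for short batches, and for long batches the best excess has order $n^{-1/2}$.

These results concern the population likelihood as $d\to\infty$, and give no numerical bounds at $d=100$. The successful ensembles are designed, and we do not claim that random restarts find them. It remains open where exact recovery ends between batch sizes of order $\sqrt M$ and $n_0$.

## References

- T. Abe, E. K. Buchanan, G. Pleiss and J. P. Cunningham. Pathologies of predictive diversity in deep ensembles. arXiv:2302.00704, 2023.
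- Y. Chen, D. Song, X. Xi and Y. Zhang. Local minima structures in Gaussian mixture models. arXiv:2009.13040, 2020.
- H. Choi, E. Jang and A. A. Alemi. WAIC, but why? Generative ensembles for robust anomaly detection. arXiv:1810.01392, 2018.
- T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
- G. E. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation* 14, 2002.
- C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models. arXiv:1609.00978, 2016.
- F. Laine and C. Tomlin. Testing for typicality with respect to an ensemble of learned distributions. arXiv:2011.06041, 2020.
- C. Le Lan and L. Dinh. Perfect density models cannot guarantee anomaly detection. arXiv:2012.03808, 2020.
- E. Nalisnick, A. Matsukawa, Y. W. Teh and B. Lakshminarayanan. Detecting out-of-distribution inputs to deep generative models using typicality. arXiv:1906.02994, 2019.
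- G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.
- W. Qian, Y. Zhang and Y. Chen. Structures of spurious local minima in $k$-means. arXiv:2002.06694, 2020.
- D. Silva-Sánchez and R. R. Lederman. An observation on Lloyd's k-means algorithm in high dimensions. arXiv:2506.14952, 2025.
- L. H. Zhang, M. Goldstein and R. Ranganath. Understanding failures in out-of-distribution detection with deep generative models. arXiv:2107.06908, 2021.

## A Appendix

### A.1 Proof of Proposition 1

Write $\ell_B=-\log g_B$. Call a quantity *negligible* if it is $O(d^{-k})$ for every $k$. Almost surely, $\max_{i,\,j\le d}|\mu_{ij}|=O(\sqrt{\log d})$. We use three elementary facts throughout.

First, the strong law of large numbers gives, for $|B|=b$,

$$\frac1d\mathbb E_{p_i}\ell_B\to\begin{cases}h_b,&i\in B,\\[2pt] \chi_b:=h_b+\frac12\big((v_\infty+\tau^2/b)\,\mathbb E[1/v_{B1}]-1\big),&i\notin B.\end{cases}\tag{2}$$

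The first case uses exchangeability within $B$. The second uses the independence of $\mu_{B1}$ and $v_{B1}$. Since $\frac12\log(2\pi v)+v_\infty/(2v)\ge h_\infty$ for all $v>0$, we have $\chi_b\ge h_\infty$. By (1), a block containing $i$ therefore beats every block omitting $i$ by a margin $cd$.

Second, let $X$ have independent Gaussian coordinates with means $O(\sqrt{\log d})$ and bounded variances. By Gaussian tails and Bernstein's inequality, outside an event of negligible probability,

$$\|X\|_\infty\le\log d,\qquad|\ell_B(X)-\mathbb E\ell_B(X)|\le d^{2/3}\quad\text{for all }B.\tag{3}$$

Third, let $g,g'$ be diagonal Gaussians at distance $D$, with all parameters $\tilde O(1)$ and all variances at least $c$. The mean value theorem and Cauchy–Schwarz give

$$|\log g(x)-\log g'(x)|\le\tilde O(D)\Big(\sum_j(1+x_j^4)\Big)^{1/2},\qquad|h(g)-h(g')|\le CD\sqrt d.\tag{4}$$

*Proof of Proposition 1.* Let $\hat g_a$ have mean $m_a$ and covariance $\Sigma_a$. Put

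$$\rho_a=w_a\hat g_a/q,\qquad W_{ia}=\mathbb E_{p_i}\rho_a,\qquad\omega_{ia}=W_{ia}\Big/\sum_kW_{ka}.$$

*Step 1: first-order conditions.* Stationarity says that $w_a=\mathbb E_p\rho_a$, and that $\hat g_a$ and $\rho_ap/w_a$ give the same expectation to $\Phi(x)=(x_j,x_j^2)_{j\le d}$. The density $\rho_ap/w_a$ is at most $p/w_0$. Its one-dimensional marginals thus have bounded densities and second moments $\tilde O(1)$. So all parameters of $\hat g_a$ are $\tilde O(1)$, and its variances are at least $c$.

Under $p_i$, the covariance of $\Phi$ is block diagonal with operator norm $\tilde O(1)$, and $\operatorname{Var}\rho_a\le W_{ia}(1-W_{ia})$. Applying Cauchy–Schwarz to $\operatorname{Cov}_{p_i}(\rho_a,\Phi)$ gives

$$\Big\|\mathbb E_{\hat g_a}\Phi-\sum_i\omega_{ia}\mathbb E_{p_i}\Phi\Big\|\le\tilde O(1)\max_i\sqrt{W_{ia}(1-W_{ia})}.\tag{5}$$

*Step 2: second-order conditions.* We claim that, for any fixed $c>0$,

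$$\|\mu_i-m_a\|\ge c\sqrt d\quad\Longrightarrow\quad W_{ia}(1-W_{ia})=\tilde O(d^{-1/2}).\tag{6}$$

Let $u$ be the unit vector along $\mu_i-m_a$, and move $m_a$ to $m_a+t\Sigma_au$. The second derivative of the likelihood at $t=0$ is

$$\mathbb E_p\big[\rho_a(1-\rho_a)\langle u,X-m_a\rangle^2\big]-w_a\,u^\top\Sigma_au,$$

which must be nonpositive. Under $p_i$, we have $\langle u,X-m_a\rangle\ge c\sqrt d/2$ except with negligible probability. Hence $\mathbb E_{p_i}[\rho_a(1-\rho_a)]=\tilde O(1/d)$.

Next, $\nabla\rho_a=\rho_a\sum_{a'\ne a}\rho_{a'}\nabla\log(\hat g_a/\hat g_{a'})$, so

$$\|\nabla\rho_a(x)\|\le\rho_a(1-\rho_a)\big(C\|x\|+\tilde O(\sqrt d)\big).$$

It follows that $\mathbb E_{p_i}\|\nabla\rho_a\|=\tilde O(d^{-1/2})$. For smooth $f$ and a standard Gaussian vector $\xi$, the inequality of Pisier (1986) states that $\mathbb E|f(\xi)-\mathbb Ef(\xi)|\le\sqrt{\pi/2}\,\mathbb E\|\nabla f(\xi)\|$. Therefore

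$$\operatorname{Var}_{p_i}\rho_a\le\mathbb E_{p_i}|\rho_a-W_{ia}|=\tilde O(d^{-1/2}).$$

The identity $W_{ia}(1-W_{ia})=\mathbb E_{p_i}[\rho_a(1-\rho_a)]+\operatorname{Var}_{p_i}\rho_a$ now proves (6).

*Step 3: the partition.* Fix $a$, and let $i$ maximize $W_{ia}$, so that $W_{ia}\ge w_0$. For $k\ne i$ we have $\omega_{ka}\le1/2$. The Gram matrix of the true means is $d(\tau^2I+o(1))$, so (5) gives $\|\mu_k-m_a\|\ge c\sqrt d$. By (6), $W_{ka}$ is within $\tilde O(d^{-1/2})$ of $0$ or $1$.

Let $B(a)$ consist of $i$ and those $k$ for which $W_{ka}$ is near $1$. If $B(a)$ is merged, then $W_{ia}$ is also near $1$, by maximality. In either case, $(\omega_{ka})_k$ is within $\tilde O(d^{-1/2})$ of the uniform law on $B(a)$. Now $\|\mathbb E_{p_k}\Phi\|=\tilde O(\sqrt d)$, and $\mathbb E_{g_B}\Phi$ is the average of $\mathbb E_{p_k}\Phi$ over $k\in B$. So (5) proves part 1.

There are at most $1/w_0$ components, and $\sum_aW_{ka}=1$ for every $k$. Hence the sets $B(a)$ cover the modes, and a merged $B(a)$ meets no $B(a')$ with $a'\ne a$. The distinct sets $B(a)$ form the partition $\Pi_q$.

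*Step 4: sharpening.* Let $X\sim p_i$. By (2)–(4), outside a negligible event, $\rho_a(X)\le e^{-cd}$ whenever $i\notin B(a)$, and $-\log q(X)=d(h_{|\Pi_q(i)|}+o(1))$. So $W_{ia}$ is negligible for $i\notin B(a)$. If $a$ is alone on its block, then $1-W_{ia}$ is negligible for $i\in B(a)$, and (5) gives part 2.

The components on a block $B$ have total weight $|B|/M+o(1)$, and $h(q)$ is within $\log(1/w_0)$ of $\sum_aw_ah(\hat g_a)$. With (4), this gives the formula for $h(q)$. It applies in particular to $q=p$. The second moment of $\log q(X)$ is polynomial in $d$, so the negligible event does not affect its expectation. This completes part 3.

*Step 5: existence.* Given $\Pi$, consider mixtures $q=\sum_{B\in\Pi}w_B\hat g_B$ whose parameters lie in the closed ball of radius $1/d$ around those of $g_\Pi$. As in Step 4, $\mathbb E_p\log q$ differs negligibly, uniformly on the ball, from

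$$L(q)=\frac1M\sum_i\mathbb E_{p_i}\log\big(w_{\Pi(i)}\hat g_{\Pi(i)}\big).$$

The difference $L(g_\Pi)-L(q)$ equals the divergence between the weight vectors plus $\sum_B\frac{|B|}MD_{\rm KL}(g_B\Vert\hat g_B)$. On the boundary of the ball, this is at least $d^{-3}$ for large $d$. So the likelihood attains its maximum over the ball in the interior. The maximizer is a learned model. Its partition is $\Pi$, because distinct $g_B$ are at distance at least $c\sqrt d$. ∎

### A.2 Proof of the Lower Bounds

If $r$ is a Gaussian on $\mathbb R^N$, then $-\log r$ has mean $h(r)$ and variance $N/2$ under $r$. By Chebyshev's inequality,

$$r(A)\ge\beta\quad\Longrightarrow\quad\log\operatorname{Vol}(A)\ge h(r)-\sqrt{N/\beta}+\log(\beta/2).\tag{7}$$

We also use the following consequence of the Berry–Esseen theorem. Suppose a sum of independent variables has variance $\sigma^2$, and its summands have total centered absolute third moment $m_3$. Then it falls in a given interval of length $L$ with probability at most $L/\sigma+2m_3/\sigma^3$.

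The main lemma says that the scores of all blocks containing a mode can be moved independently.

**Lemma 1.** *There is $\delta_0>0$ such that the following holds for large $d$. Let $i$ be a mode, and let $y=(y_B)_{B\ni i}$ satisfy $\|y\|_\infty\le\delta\le\delta_0$. There are a diagonal Gaussian $r_{i,y}$ with mean $\mu_i$ and a coupling of $X\sim p_i$ with $X'\sim r_{i,y}$ such that:*

1. *$h(r_{i,y})\ge h(p_i)+d(y_{\{i\}}-C\delta^2)$.*
2. *For every $B\ni i$, the difference $\ell_B(X')-\ell_B(X)$ has mean exactly $dy_B$ and variance at most $C\delta^2d$.*
3. *Outside a negligible event, for all learned models $q$ and $x\in\{X,X'\}$, we have $-\log q(x)=\ell_{\Pi_q(i)}(x)+\tilde O(\sqrt d)$. The error is $O(1)$ if $\Pi_q(i)$ is merged.*

*Also, for $B\ni i$, $\ell_B(X)$ is a sum of $d$ independent terms with bounded centered third moments and total variance at least $cd$.*

*Proof.* For $B\ni i$, put $\phi_{Bj}=v_{ij}/(2v_{Bj})\in(0,M/2]$. We first show that the random variables $(\phi_{B1})_{B\ni i}$ are linearly independent.

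Suppose that $\sum_{B\ni i}c_B/v_{B1}=0$ almost surely. By Fubini's theorem and continuity, for some fixed values of the variances this holds for all values of the means. Let $B_0$ be minimal under inclusion with $c_{B_0}\ne0$. Set $\mu_{k1}=0$ for $k\in B_0$ and $\mu_{k1}=t$ otherwise, and let $t\to\infty$. Every $B\ni i$ with $B\not\subset B_0$ has $v_{B1}\to\infty$. The limit gives $c_{B_0}=0$, a contradiction.

The matrix $Q_{BB'}=\frac1d\sum_j\phi_{Bj}\phi_{B'j}$ therefore converges to an invertible matrix. Define $\psi_j=\sum_B(Q^{-1}y)_B\,\phi_{Bj}$. For small $\delta_0$,

$$|\psi_j|\le C\delta\le\tfrac12,\qquad\sum_j\psi_j\phi_{Bj}=dy_B\quad\text{for all }B\ni i.$$

With independent standard Gaussians $\xi_j$, set

$$X_j=\mu_{ij}+\sqrt{v_{ij}}\,\xi_j,\qquad X'_j=\mu_{ij}+\sqrt{v_{ij}(1+\psi_j)}\,\xi_j.$$

The entropy changes by $\frac12\sum_j\log(1+\psi_j)\ge\frac12\sum_j(\psi_j-\psi_j^2)$. Since $\phi_{\{i\}j}=1/2$, part 1 follows.

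Up to an additive constant,

$$\ell_B(X)=\sum_j(\phi_{Bj}\xi_j^2+\theta_{Bj}\xi_j),\qquad\theta_{Bj}=\frac{\sqrt{v_{ij}}(\mu_{ij}-\mu_{Bj})}{v_{Bj}},\qquad|\theta_{Bj}|\le\frac M2.$$

Its variance is at least $2dQ_{BB}$, which proves the final assertion. Passing to $X'$ multiplies the two coefficients by $1+\psi_j$ and $\sqrt{1+\psi_j}$ respectively. This proves part 2.

For every block $B$, containing $i$ or not, the expectations of $\ell_B(X')$ and $\ell_B(X)$ differ by at most $C\delta d$. For small $\delta_0$, the margin noted after (2) survives. Part 3 now follows from (3), (4) and Proposition 1. ∎

The next lemma removes the dependence on the size of the ensemble.

**Lemma 2.** *Fix a group of members and $\Lambda>0$. There are two intervals of length $2\Lambda$ with the following property. Suppose that every score in the group, at both of two batches $x$ and $x'$, is within $\Lambda$ of a number $Y$. If the whole group accepts $x$ and some member of it rejects $x'$, then $Y$ lies in one of the two intervals.*

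*Proof.* Take $L_-=\max_q(h(q)-\epsilon_q)$ and $L_+=\min_q(h(q)+\epsilon_q)$ over the group. Acceptance of $x$ gives $L_--\Lambda<Y<L_++\Lambda$. Rejection of $x'$ gives $Y\le L_-+\Lambda$ or $Y\ge L_+-\Lambda$. ∎

*Proof of Theorem 1.* For each $i$, apply Lemma 1 with $y_{\{i\}}=\delta$ and $y_B=0$ for all merged $B$. Call the resulting Gaussian $r_i$, and let $r=\frac1M\sum_ir_i$. Fix $i$. We bound the probability that $X\in A$ and $X'\notin A$ by grouping the members according to their block $B=\Pi_q(i)$.

Suppose $B$ is merged. By Chebyshev's inequality, $|\ell_B(X')-\ell_B(X)|\le\delta^{2/3}\sqrt d$ except with probability $C\delta^{2/3}$. Apply Lemma 2 with $Y=\ell_B(X)$ and $\Lambda=2\delta^{2/3}\sqrt d$. By Berry–Esseen, this group accepts $X$ and rejects $X'$ with probability at most $C\delta^{2/3}+o(1)$.

Suppose $B=\{i\}$. Every spurious model has $h(q)\ge d(h_1+c)$. If $\delta<c/2$, then outside a negligible event every member of the group satisfies

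$$S_q(X)=d(h_1+o(1))<S_q(X')=d(h_1+\delta+o(1))<h(q).$$

Each such member accepts $X'$ whenever it accepts $X$.

There are at most $2^{M-1}$ groups, so a small $\delta$ gives part 1. Part 2 follows from concavity of entropy and Lemma 1, applied also to the learned model $p$. Taking $\eta=1/4$ and applying (7) to an $r_i$ with $r_i(A)\ge1/4$ gives the bound on the excess.

For part 3, note that $-\frac1d\log p$ concentrates at $h_1+\delta$ under $r$. Under a learned component on a block $B$, each $\ell_{\{i\}}$ has variance $\tilde O(d)$. Because $\ell_{\{i\}}$ is affine in $\Phi$, its mean is within $\tilde O(\sqrt d)$ of $\frac1{|B|}\sum_{k\in B}\mathbb E_{p_k}\ell_{\{i\}}$. By (2), $-\frac1d\log p$ then concentrates at $h_1+(1-1/|B|)(\chi_1-h_1)$. This differs from $h_1+\delta$ for every $B$ once $\delta<(\chi_1-h_1)/2$. ∎

*Proof of Theorem 2.* For $X\sim N(0,sI)$, the quantity $\ell_B(X)/d$ converges in probability to

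$$h_{|B|}+\tfrac12\big((s+\tau^2/|B|)\,\mathbb E[1/v_{B1}]-1\big).$$

This limit is a cross-entropy rate, so it is at least $\frac12\log(2\pi es)>h_1$. As $|B|\to\infty$, bounded convergence gives $\mathbb E[1/v_{B1}]\to1/v_\infty$. Since $s<v_\infty$, there is $b$ such that the limit is below $h_{|B|}$ whenever $|B|\ge b$.

By Proposition 1 and (4), $S_q(X)=\min_{B\in\Pi_q}\ell_B(X)+o(d)$ with probability tending to one. Since $p(A)\ge1-\alpha$, each member's acceptance interval contains a point $d(h_1+o(1))$. It also contains a point $d(h_{|B|}+o(1))$ for one of the member's blocks with $|B|\ge b$. The score $S_q(X)$ lies between these two points, simultaneously for all members, with probability tending to one. The volume bound follows from (7). ∎

*Proof of Theorem 4, parts 1 and 2.* Draw uniform independent labels $I_1,\dots,I_n$. Given the labels, draw independent pairs $(X_l,X'_l)$ from Lemma 1, using vectors $y^{(l)}$ with $\|y^{(l)}\|_\infty\le\delta$. These vectors may depend on all the labels. Put

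$$s_\Pi=\frac1n\sum_ly^{(l)}_{\Pi(I_l)}.$$

Suppose that every partition in the ensemble satisfies $|s_\Pi|\le\delta/\sqrt n$, and that $s_\Pi=0$ if $\Pi$ has no singleton. We claim that

$$\mathbb P(X^n\in A,\ X'^n\notin A)\le C(\delta^{2/3}+n^{-1/2})+o(1).\tag{8}$$

Group the members by their partition $\Pi$.

If $\Pi$ has no singleton, condition on the labels and let $Y=\frac1n\sum_l\ell_{\Pi(I_l)}(X_l)$. Its variance is at least $cd/n$. Replacing $X^n$ by $X'^n$ changes $Y$ by an amount with mean zero and variance at most $C\delta^2d/n$. Chebyshev's inequality, Lemma 2 with $\Lambda=2\delta^{2/3}\sqrt{d/n}$, and Berry–Esseen bound this group's contribution by $C\delta^{2/3}+o(1)$.

If $\Pi$ has a singleton, let $Y=\frac dn\sum_lh_{|\Pi(I_l)|}$. Outside a negligible event, all scores of the group at both batches are within $\Lambda=2\delta d/\sqrt n$ of $Y$. Since $\Pi$ also has a merged block, the variables $h_{|\Pi(I_l)|}$ are nonconstant by (1). Lemma 2 and Berry–Esseen, now applied to the labels, bound the contribution by $C(\delta+n^{-1/2})+o(1)$. Summing over the finitely many partitions proves (8).

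Choose $\delta$ small and $n_0$ large, so that the right side of (8) is at most $1/8$ for $n\ge n_0$ and large $d$.

For part 1, take $y^{(l)}_{\{I_l\}}=\delta/\sqrt n$ and all other entries zero. For some label sequence, $X'^n\in A$ has conditional probability at least $1/4$. Given these labels, $X'^n$ is Gaussian with entropy at least $nd\big(h_1+\delta/\sqrt n-C\delta^2/n-o(1)\big)$. Now apply (7).

For part 2, regard each partition as a $0/1$ vector indexed by blocks. The partition into singletons is not a linear combination of the $\Pi_q$. Otherwise the coefficients would sum to zero on every merged block, and summing over the blocks containing mode 1 would give $\sum_q\lambda_q=1$. Hence there is a vector $\zeta$ with

$$\sum_{B\in\Pi_q}\zeta_B=0\quad\text{for all }q,\qquad\sum_i\zeta_{\{i\}}=1.$$

There are finitely many families of partitions, so we may assume $\|\zeta\|_\infty\le C_0$ for a constant $C_0$.

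Let $n_i$ count the occurrences of label $i$. Call the labels *balanced* if every $n_i\ge n/(2M)$. This has probability at least $7/8$ for large $n_0$. Put $\theta=\delta/(2MC_0)$. For balanced labels take

$$y^{(l)}_B=\frac{\theta\,n\,\zeta_B}{|B|\,n_{I_l}},$$

and otherwise take $y^{(l)}=0$. Then $\|y^{(l)}\|_\infty\le\delta$, and $s_{\Pi_q}=0$ for all $q$. By (8), some balanced sequence gives $X'^n\in A$ with conditional probability at least $1/4$. For this sequence, $\frac1n\sum_ly^{(l)}_{\{I_l\}}=\theta$. Lemma 1 and (7) give $\operatorname{ex}(A)\ge\theta-C\delta^2-o(1)$, which is bounded below by a positive constant when $\delta$ is small. ∎

### A.3 Proof of the Upper Bounds

Let $P_k=\{2k-1,2k\}$ for $k\le M/2$, and define

$$a_k=\frac1M\sum_{i\in P_k}p_i,\qquad G=p+\sum_kg_{P_k},\qquad U=\sum_{k\ne k'}\frac{a_ka_{k'}}{\sqrt{g_{P_k}g_{P_{k'}}}},\qquad F_t=G^{1-t}(G+U)^t.$$

**Lemma 3.** *There is an integer $\kappa=\kappa(\tau,\nu)\ge1$ such that, for each integer $m\ge\kappa$, we have $\int F_{1/m}\le C$ for large $d$. One may take $\kappa=1$ if $\nu$ is a point mass, or if $\tau\ge\tau_0(\nu)$.*

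*Proof.* Let $t=1/m$. By subadditivity of powers, $F_t$ is at most $G$ plus a bounded number of terms of the form

$$g_B^{1-t}\Big(p_1p_3\big/\sqrt{g_{\{1,2\}}g_{\{3,4\}}}\Big)^t,$$

up to relabeling, where $B$ is a singleton or one of the pairs.

Work in a single coordinate and drop its index. Write $f_B$ for the corresponding factor of $g_B$, and put $u=f_1f_3/\sqrt{f_{12}f_{34}}$. By the strong law, the displayed term has integral $\exp(d(\Gamma_B(t)+o(1)))$, where

$$\Gamma_B(t)=\mathbb E\log\int f_B^{1-t}u^t.$$

The logarithm here is integrable. It lies between $t\int f_B\log(u/f_B)$ and $t\log\int u$, by Jensen's and Hölder's inequalities, and we compute the latter next. It suffices to show that $\Gamma_B(t)<0$.

*The value at $t=1$.* Put $z_1=(\mu_1-\mu_2)^2/2$, $\beta_1=1+v_1/(v_2+z_1)$ and $\sigma_1=v_1\beta_1$. Define $z_3,\beta_3,\sigma_3$ in the same way from modes 3 and 4. Completing the square shows that $f_1/\sqrt{f_{12}}$ equals

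$$(2\pi v_{\{1,2\}})^{1/4}\,\beta_1^{1/2}\exp\Big(\frac{z_1}{4(v_2+z_1)}\Big)$$

times the normal density with mean $\mu_{\{1,2\}}+\beta_1(\mu_1-\mu_2)/2$ and variance $\sigma_1$. Integrate the product of this expression and its analogue for modes 3 and 4. The variable $\mu_{\{1,2\}}-\mu_{\{3,4\}}$ is $N(0,\tau^2)$ and independent of the two within-pair differences, whose signs are symmetric. Therefore $\gamma:=\Gamma_B(1)$ satisfies

$$2\gamma=\mathbb E\left[\log\frac{v_{\{1,2\}}\beta_1^2}{\sigma_1+\sigma_3}+\frac{z_1}{v_2+z_1}-\frac{\tau^2+z_1\beta_1^2}{\sigma_1+\sigma_3}\right].\tag{9}$$

The variables $\beta_1,\sigma_1,\sigma_3$ are bounded above and below in terms of $\nu$ alone. Hence $2\gamma\le C_\nu+\log(v_++\tau^2)-c_\nu\tau^2$, which is negative for large $\tau$.

If $\nu$ is a point mass, rescale so that all variances are 1, and write $z=z_1$. Then $v_{\{1,2\}}=1+z/2$ and $\sigma_1=\beta_1=(2+z)/(1+z)\le2$. In the logarithm of (9), use $\sigma_1+\sigma_3\ge2\sqrt{\sigma_1\sigma_3}$. In the last term, use $\sigma_1+\sigma_3\le\beta_1+2\le4$. This gives

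$$2\gamma\le\mathbb E\left[\log\Big(1+\frac{z^2}{4+4z}\Big)-\frac{z^2}{4+3z}\right]-\frac{\tau^2}4<0.$$

In both cases $\Gamma_B(t)\le t\gamma<0$, so $\kappa=1$ works.

*Small $t$.* For general $\tau$ and $\nu$, let $H(B,B')=-\mathbb E\int f_B\log f_{B'}$. By moment matching, this is the average over $i\in B$ of the limits in (2) for the block $B'$. By convexity and monotone convergence, as $t\downarrow0$ the ratio $\Gamma_B(t)/t$ decreases to

$$H(B,B)-H(B,\{1\})-H(B,\{3\})+\tfrac12H(B,\{1,2\})+\tfrac12H(B,\{3,4\}).\tag{10}$$

Since $1/v_{\{1,2\}}\le(1/v_1+1/v_2)/2$, formula (2) gives $\chi_2-h_2<\chi_1-h_1$. Gibbs' inequality gives $2h_2\le2H(\{1,2\},\{1\})=h_1+\chi_1$. Adding the two,

$$h_2+\chi_2<2\chi_1.$$

If $B\subset\{1,2\}$, the first two terms of (10) have a nonpositive sum, and the other three sum to $(h_2+\chi_2)/2-\chi_1<0$. The case $B\subset\{3,4\}$ is symmetric. Otherwise $B$ avoids both pairs, and (10) equals $h_{|B|}+\chi_2-2\chi_1<0$.

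Up to symmetry there are five choices of $B$, and none of the functions $\Gamma_B$ involves $M$. So all are negative on some interval $(0,1/\kappa]$. ∎

Both constructions below use learned models with one component per block, which exist by Proposition 1, and tolerances $O(d)$. Such a model satisfies $-\log q(x)\ge\|x\|^2/(\log d)^C-\tilde O(d)$. So every point of a batch in $A$ has squared norm $\tilde O(d)$. By (4) and part 2 of Proposition 1, $S_q=S_{g_{\Pi_q}}+O(1)$ on $A$. When bounding volumes, we may therefore replace each member by $g_{\Pi_q}$.

For $m\ge\kappa$ and any constant $H$, Lemma 3 and Markov's inequality give

$$\prod_{l=1}^nF_{1/m}(x_l)\ge e^{-nd(H+o(1))}\ \text{ on }A\quad\Longrightarrow\quad\operatorname{ex}(A)\le H-h_1+o(1).\tag{11}$$

Write $\Delta=h_2-h_1$.

*Proof of Theorem 3.* Let $q_*$ merge every pair $P_k$, and let $q_k$ merge only $P_k$. Their entropies are $d(h_2+o(1))$ and $d(h_1+2\Delta/M+o(1))$. For a sequence $\delta_d\downarrow0$, use the tolerances

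$$\epsilon_*=\delta_dd,\qquad\epsilon_k=\Big(\Big(\frac1n-\frac2M\Big)\Delta+\delta_d\Big)d.$$

With probability at least $1-n(n-1)/M$, the labels of a true batch fall in distinct pairs. Such a batch has $S_{q_*}=d(h_2+o(1))$, and each $S_{q_k}/d$ is within $o(1)$ of $h_1$ or $h_1+\Delta/n$, with probability tending to one. Since $n\le M/4$, all these scores are accepted if $\delta_d$ decreases slowly enough. Distinct pairs have positive probability, so (7) gives $\operatorname{ex}(A)\ge-o(1)$.

On $A$, we have $S_{q_*}\ge d(h_2-o(1))$ and $S_{q_k}\le d(h_1+\Delta/n+o(1))$ for all $k$. So for any indices $k_1,\dots,k_n$, with repetitions allowed,

$$\frac1{n-1}\Big(\sum_{u=1}^nS_{q_{k_u}}-S_{q_*}\Big)\le d(h_1+o(1)).\tag{12}$$

Given a batch in $A$, choose $k_l$ to maximize $a_k(x_l)$. At the point $x_l$, with $k=k_l$, we have

$$p\le Ma_k,\qquad q_k\le q_*+\sum_{k'\ne k}a_{k'},\qquad q_*\ge\frac4M\sqrt{g_{P_k}g_{P_{k'}}}\quad(k'\ne k).$$

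It follows that

$$\frac{q_k(q_*+p)}{q_*}\le2G+M\sum_{k'\ne k}\frac{a_ka_{k'}}{q_*}\le C(G+U).$$

Each of the other $n-1$ factors $q_{k_u}$ is at most $q_*+p\le G$. Hence, at $x_l$,

$$\Big(\frac{q_{k_1}\cdots q_{k_n}}{q_*}\Big)^{1/(n-1)}\le\big(CG^{n-2}(G+U)\big)^{1/(n-1)}\le CF_{1/(n-1)}.$$

Multiply over $l$ and use (12). Since $n-1\ge\kappa$, (11) applies with $H=h_1$. ∎

*Proof of Theorem 4, part 3.* For $k\le\kappa$, let $q_{k1}$ merge only $P_{2k-1}$, let $q_{k2}$ merge only $P_{2k}$, and let $q_{k3}$ have these two pairs as its only merged blocks.

With probability tending to one, a true batch has $(S_q-h(q))/d$ within $o(1)$ of an average of $n$ bounded, centered, independent variables. By Chebyshev's inequality and a union bound, the tolerance $\epsilon=C_1d/\sqrt{\alpha n}$ gives $p^n(A)\ge1-\alpha$ for a suitable constant $C_1$.

Proposition 1 gives $h(q_{k1})+h(q_{k2})-h(q_{k3})=d(h_1+o(1))$. So on $A$,

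$$\frac1\kappa\sum_k\big(S_{q_{k1}}+S_{q_{k2}}-S_{q_{k3}}\big)\le dh_1+3\epsilon+o(d).\tag{13}$$

Put $R_k=q_{k1}q_{k2}/q_{k3}$. From $q_{k1}\le q_{k3}+a_{2k}$ and $q_{k2}\le q_{k3}+a_{2k-1}$, we obtain

$$R_k\le2G+\frac{a_{2k-1}a_{2k}}{q_{k3}}\le C(G+U).$$

At a given point, let $k_0\le\kappa$ maximize $a_{2k-1}+a_{2k}$. For $k\ne k_0$, the model $q_{k3}$ isolates all four modes of $P_{2k_0-1}\cup P_{2k_0}$. Hence $q_{k3}\ge a_{2k-1}+a_{2k}$, and so $R_k\le3G$. It follows that

$$\prod_kR_k^{1/\kappa}\le CF_{1/\kappa}$$

everywhere. By (13) and (11), $\operatorname{ex}(A)\le3C_1/\sqrt{\alpha n}+o(1)$. ∎
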